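# A Direct Convergence Analysis of the Exact Penalty Stochastic Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Yakowitz's convergence theorem for her exact penalty algorithm for recourse-constrained stochastic linear programs. The first-stage and dual feasible sets are compact polyhedra, the random right-hand side is integrable, and a strictly feasible point exists. With probability 1, if the incumbent changes infinitely often, every accumulation point of the incumbents is optimal. If it changes finitely often and the penalty parameter has a positive limit, the last incumbent is optimal. This second assertion presupposes that the master programs have unique solutions, or that ties are resolved in favor of the incumbent. An example shows that it is false under arbitrary tie-breaking.

## 1. INTRODUCTION

In a recourse-constrained stochastic linear program, a first-stage cost is minimized subject to a budget on the expected cost of a later corrective action. Since this expectation is rarely computable, it is natural to replace it by cutting planes estimated from a growing sample. This is the principle of the stochastic decomposition (SD) method of Higle and Sen [2], regularized versions of which appear in [3] and [4]. Yakowitz [1] adapted SD to the constrained problem through an exact penalty function. Her main result, Theorem 4.1 of [1], concerns the optimality of the incumbent solutions when cuts are dropped.

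The only earlier proof known to us is the original one. It imports the asymptotic theory of SD cuts from [2] and proves two further lemmas by extracting subsequences. It then passes to the limit in a sequence of auxiliary linear programs, using a bound on the number of cuts to make their coefficients converge.

The proof below needs no imported SD theory, auxiliary programs, limits of cuts, or bound on the number of cuts. It rests on three observations.

- Only finitely many dual vertices can be discovered, so the chance of discovering another tends to zero. Hence the vertices found suffice at every accumulation point of the candidates.
- Comparison with a fixed strictly feasible point shows that such an accumulation point costs no more than the optimum.
- The incumbent test contracts the penalized optimality gap, which leads to feasibility.

Several ingredients come from the earlier work. The use of the finite vertex set and the exactness of the approximation at accumulation points are due to Higle and Sen; here exactness is obtained by a counting argument of the usual Borel–Cantelli type. Our inequalities (4.3), (4.6) and (4.7) are variants of inequality (4.6) and of the computations in Lemmas 4.2 and 4.3 of [1], respectively.

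Two points in [1] need repair. First, the proof of Lemma 4.2 there infers that the penalty parameter tends to zero because it is reduced infinitely often. The reduction factor is $k/(k+1)$, so this inference fails for sparse reductions. Our Lemma 4.3 serves only to close this gap, and it does so without an added hypothesis. Second, [1] speaks of *the* solution of the master program and gives no rule for ties. When the incumbent changes finitely often, some rule is necessary. We let the incumbent win ties, which imposes nothing when the solution is unique.

Sections 2 and 3 describe the problem and the algorithm, and Section 4 contains the proof. Section 5 gives the example concerning ties. The Appendix treats a second ordering of the steps that also appears in [1].

## 2. DESCRIPTION OF THE METHOD

Let $X$ and $\Pi=\{\pi:\pi W\le q\}$ be nonempty compact convex polyhedra, and let $V$ be the vertex set of $\Pi$. By duality, the recourse cost is

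$$Q(x,\omega)=\min\{qy: Wy=\omega-Tx,\ y\ge0\}=\max_{\pi\in V}\pi(\omega-Tx).$$

The random right-hand side has distribution $\nu$ with finite mean, as the initialization in [1] requires. Write $\bar Q(x)=\int Q(x,\omega)\,\nu(d\omega)$. The problem is

$$(\mathrm P)\qquad u^*=\min\{cx: x\in X,\ \bar Q(x)\le b\}.$$

As in Theorem 4.1 of [1], we assume throughout that $\bar Q(x)<b$ for some $x\in X$.

At iteration $k$ the method holds observations $\omega_1,\dots,\omega_k$, a set $V_k\subseteq V$, and a finite collection of *cuts*

$$\ell(x)=\frac1k\sum_{t=1}^k\pi_t(\omega_t-Tx),\qquad \pi_t\in V_k. \tag{2.1}$$

To *evaluate* a cut at a point $z$ is to choose every $\pi_t$ to maximize $\pi(\omega_t-Tz)$ over $V_k$. With $a^+=\max\{a,0\}$ and a penalty parameter $\sigma_k>0$, put

$$\eta_k(x)=\max_\ell\,(\ell(x)-b)^+,\qquad P_k(x)=\sigma_k\,cx+\eta_k(x),$$

where the maximum is over the cuts currently held. Minimizing $P_k$ produces a *candidate* $z_{k+1}$, which may then replace the *incumbent* $x_k$.

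## 3. THE SD EXACT PENALTY ALGORITHM

**Step 0.** (Initialize) Fix $\sigma_0>0$, $0<\mu<1$ and an integer $\tau\ge1$. Let $\omega_0$ be the mean of $\nu$, and let $x_0=z_1$ minimize $P_0(x)=\sigma_0cx+(Q(x,\omega_0)-b)^+$ on $X$. Set $V_0=\emptyset$ and $k=1$.

**Step 1.** (Sample) Draw $\omega_k$ from $\nu$, independently of the past. Form $V_k$ by adding to $V_{k-1}$ a vertex that attains $Q(z_k,\omega_k)$.

**Step 2.** (Update cuts) Bring each old cut to the form (2.1) by appending a term with some $\pi_k\in V_k$. Evaluate a new cut at $z_k$; for $k=1$ this is the *incumbent cut*. Reevaluate the incumbent cut at $x_{k-1}$ if $\tau$ iterations have passed since its last evaluation. Earlier reevaluation is allowed.

**Step 3.** (Update penalty) If $\eta_k(z_k)>0$ or $\eta_k(x_{k-1})>0$, set $\sigma_k=\frac{k}{k+1}\sigma_{k-1}$. Otherwise set $\sigma_k=\sigma_{k-1}$.

**Step 4.** (Test the candidate) Let $P_{k-1}$ be the objective of the last master program. If

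$$P_k(z_k)-P_k(x_{k-1})<\mu\,\bigl(P_{k-1}(z_k)-P_{k-1}(x_{k-1})\bigr), \tag{3.1}$$

set $x_k=z_k$ and make the new cut the incumbent cut. Otherwise set $x_k=x_{k-1}$.

**Step 5.** (Solve master program) Cuts other than the new cut and the incumbent cut may be dropped. Let $z_{k+1}$ minimize $P_k$ on $X$. Increase $k$ and return to Step 1.

All choices are measurable functions of the information available when they are made. The particular updating, reevaluation and dropping rules (2.4)–(2.6) and (2.11) of [1] are instances of Steps 2 and 5. The convention on ties, used only where it is mentioned, is the following.

**(T)** If $x_k$ solves the master program in Step 5, then $z_{k+1}=x_k$.

## 4. CONVERGENCE ANALYSIS

Let $N$ be the set of iterations at which (3.1) holds, and let $\bar\sigma=\lim\sigma_k$. The theorem concerns two cases:

- **C1.** $N$ is infinite.
- **C2.** $N$ is finite and $\bar\sigma>0$.

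Let $R$ be the set of iterations at which the penalty parameter is reduced. Since $\bar\sigma=\sigma_0\prod_{k\in R}k/(k+1)$, a positive limit forces $\sum_{k\in R}1/k<\infty$. By Kronecker's lemma,

$$\bar\sigma>0\ \Longrightarrow\ R\text{ has density zero, that is, } |R\cap[1,n]|/n\to0. \tag{4.1}$$

The sets $V_k$ increase, so in each run they eventually equal some $U\subseteq V$. For that run define

$$h(x,\omega)=\max_{\pi\in U}\pi(\omega-Tx),\qquad H_k(x)=\frac1k\sum_{t=1}^kh(x,\omega_t),\qquad H(x)=\int h(x,\omega)\,\nu(d\omega),$$

and put $G=(H-b)^+$. These functions, as well as $Q$ and $\bar Q$, are convex in $x$ with Lipschitz constant $\max_{\pi\in V}\|\pi T\|$. Clearly $h\le Q$ and $H\le\bar Q$. By (2.1),

$$\eta_k\le(H_k-b)^+\text{ on }X,\quad\text{with equality at }z_k\text{ once }V_k=U. \tag{4.2}$$

**Lemma 4.1.** *With probability 1:*

*(a) $H_k\to H$ uniformly on $X$.*

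*(b) $\eta_k-G$ tends to zero at the candidate $z_k$ and at the current incumbent, which is $x_{k-1}$ in the tests of Steps 3 and 4 and $x_k$ in Step 5.*

*(c) $H(z)=\bar Q(z)$ at every accumulation point $z$ of $\{z_k\}$.*

**Proof.** (a) Apply the strong law of large numbers for each of the finitely many possible sets $U$ and each point of a countable dense subset of $X$. The common Lipschitz constant makes the convergence uniform.

(b) At $z_k$ this follows from (a) and (4.2). For large $k$, the incumbent cut was evaluated with the set $U$ at most $\tau$ iterations ago. At the incumbent it therefore agrees with $H_k$ except in the last $\tau$ terms. These terms contribute $o(1)$, because the strong law gives $\omega_k/k\to0$. Now use (a) and (4.2) again.

(c) Let $p_k$ be the $\nu$-measure of the set of $\omega$ for which no vertex of $V_{k-1}$ attains $Q(z_k,\omega)$. If $\omega_k$ falls in this set, a new vertex is added. Hence $E\sum_kp_k\le|V|$, and $p_k\to0$ with probability 1. Since $V_{k-1}\subseteq U$,

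$$\nu\{\omega:Q(z_k,\omega)>h(z_k,\omega)\}\le p_k .$$

A strict inequality at $z$ persists near $z$. Fatou's lemma, applied along a subsequence with $z_k\to z$, thus gives $\nu\{\omega:Q(z,\omega)>h(z,\omega)\}=0$. ∎

From now on we discard the null set on which Lemma 4.1 fails.

**Lemma 4.2.** *An accumulation point $z$ of $\{z_k\}$ with $G(z)=0$ is optimal for* (P).

**Proof.** The point $z$ is feasible by Lemma 4.1(c). If $y\in X$ and $\bar Q(y)<b$, then $\eta_k(y)=0$ for large $k$, by (4.2) and Lemma 4.1(a). For such $k$,

$$\sigma_k\,cz_{k+1}\le P_k(z_{k+1})\le P_k(y)=\sigma_k\,cy. \tag{4.3}$$

Thus $cz\le cy$. By convexity, the strictly feasible points are dense in the feasible set, so $cz\le u^*$. ∎

These two lemmas suffice whenever $\bar\sigma=0$ or $R$ is finite, which are the situations handled by the argument in [1]. The next lemma deals with infinitely many sparse reductions. It says that $\sigma_k$ cannot approach the classical exact penalty threshold (see [6]) without reaching it. Let $Y=\{x\in X:cx<u^*\}$, and note that $\bar Q>b$ on $Y$.

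**Lemma 4.3.** *Suppose that the ratio $(\bar Q(x)-b)/(u^*-cx)$ attains a minimum $\sigma^*$ on $Y$. Then the event that $\sigma_k\to\sigma^*$ with $\sigma_k>\sigma^*$ for all $k$ has probability 0.*

We use the central limit theorem and two other textbook facts [7]. Averages of uniformly bounded martingale differences tend to zero with probability 1. An event determined by an i.i.d. sequence and invariant under its finite permutations has probability 0 or 1 (the Hewitt–Savage law).

**Proof.** Fix a nonrandom minimizer $w\in Y$, and put $r(x)=\nu\{\omega:Q(x,\omega)>b\}$. Suppose the event has positive probability, and consider runs in it. Since $\sigma^*>0$, the set $R$ has density zero.

*Candidates seldom exceed the budget.* If $H_{k-1}(z_k)<b$, then $\eta_{k-1}$ vanishes near $z_k$. In that case $z_k$ minimizes $cx$ on $X$, so $cz_k\le cw<u^*$. By Lemma 4.2 this happens only finitely often. Hence $H_{k-1}(z_k)\ge b$ for large $k$. Since

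$$kH_k(z_k)=(k-1)H_{k-1}(z_k)+Q(z_k,\omega_k),$$

(4.2) shows that every large $k$ with $Q(z_k,\omega_k)>b$ lies in $R$. The variables $\mathbf 1\{Q(z_k,\omega_k)>b\}-r(z_k)$ are bounded martingale differences. For almost every run in the event, therefore,

$$\frac1n\sum_{k=1}^nr(z_k)\to0. \tag{4.4}$$

*Candidates seldom lie in $Y$.* Choose a subsequence with $r(z_k)\to0$ and $z_k\to z$. Fatou's lemma gives $r(z)=0$, while $\bar Q(z)=H(z)\ge b$. Thus $Q(z,\omega)=b$ for almost all $\omega$, and $cz=u^*$ by Lemma 4.2. For $x\in Y$ and $0<t\le1$, the definition of $\sigma^*$ now gives

$$\int\frac{Q(z+t(x-z),\omega)-Q(z,\omega)}{t}\,\nu(d\omega)\ \ge\ \sigma^*(u^*-cx)>0. \tag{4.5}$$

Let $\Omega_\pi$ be the set of $\omega$ for which the vertex $\pi$ attains $Q(z,\omega)$. As $t\downarrow0$, the integrand converges boundedly to the maximum of $\pi T(z-x)$ over those $\pi$ with $\omega\in\Omega_\pi$. So some $\pi$ has both $\nu(\Omega_\pi)>0$ and $\pi T(z-x)>0$. Almost everywhere on this $\Omega_\pi$,

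$$Q(x,\omega)\ge b+\pi T(z-x)>b.$$

Consequently $r$ is bounded below on $Y$ by the least positive number among the $\nu(\Omega_\pi)$. By (4.4), the set $\{k:z_k\in Y\}$ has density zero.

*Candidates often lie in $Y$.* Let $S$ be the set of $k$ with $\frac1k\sum_{t=1}^kQ(w,\omega_t)\le\bar Q(w)$. For $k\in S$,

$$\sigma_k\,cz_{k+1}\le P_k(w)\le\sigma_k\,cw+\sigma^*(u^*-cw)<\sigma_ku^*,$$

so $z_{k+1}\in Y$. Thus $S$ has density zero with positive probability, and hence with probability 1 by the Hewitt–Savage law. Taking expectations gives $\frac1n\sum_{k\le n}\Pr(k\in S)\to0$.

However, $Q(w,\cdot)$ is essentially bounded, because $Q(z,\cdot)=b$ almost everywhere and $Q$ is Lipschitz in $x$. Either it is almost surely constant and $\Pr(k\in S)=1$, or $\Pr(k\in S)\to\frac12$ by the central limit theorem. This is a contradiction. ∎

**Theorem 4.1.** *Under the assumptions of Section 2, the following hold with probability 1.*

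*(i) In case C1, every accumulation point of $\{x_k\}$ is optimal for* (P).

*(ii) In case C2, the last incumbent is optimal for* (P)*, provided that the master solutions are unique or, more generally, that* (T) *holds.*

**Proof.** (i) Every accumulation point of $\{x_k\}$ is also one of $\{z_k\}$. By Lemma 4.2, it suffices to show that $G$ vanishes at these points.

Put $F(x)=\bar\sigma\,cx+G(x)$ and $F^*=\min_XF$. By (4.2) and Lemma 4.1(a), $P_{k-1}(z_k)=\min_XP_{k-1}\le F^*+o(1)$. By Lemma 4.1(b), the other three terms of (3.1) may be replaced by values of $F$ with error $o(1)$. Hence, for $k\in N$,

$$0\le F(x_k)-F^*\le(1-\mu)\bigl(F(x_{k-1})-F^*\bigr)+o(1). \tag{4.6}$$

Since $x_{k-1}$ is the previously accepted point, the finite number $\lambda=\limsup\,(F(x_k)-F^*)$ satisfies $0\le\lambda\le(1-\mu)\lambda$. So $\lambda=0$, and every accumulation point of $\{x_k\}$ minimizes $F$.

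If $\bar\sigma=0$, then $F=G$, whose minimum is 0 because (P) is feasible. This gives the assertion. If $R$ is finite, then $\eta_k(x_{k-1})=0$ for large $k$, and Lemma 4.1(b) gives it.

There remains the case in which $\bar\sigma>0$ and $R$ is infinite, so that $\sigma_k>\bar\sigma$ for all $k$. Along the infinitely many $k\notin R$ we have $G(x_{k-1})\to0$. Thus some accumulation point has $G=0$ and is optimal, which shows that $F^*=\bar\sigma u^*$. It follows that

$$\bar Q(x)-b\ \ge\ G(x)\ \ge\ \bar\sigma(u^*-cx)\qquad(x\in Y).$$

An accumulation point with $G>0$ would lie in $Y$ and would make both inequalities equalities, since it minimizes $F$ and satisfies Lemma 4.1(c). The ratio in Lemma 4.3 would then attain its minimum, with $\sigma^*=\bar\sigma$. By that lemma, this has probability 0.

(ii) Let $\bar x$ be the last incumbent. By (4.1), there are infinitely many $k$ with $k-1\notin R$ and $k\notin R$. Therefore

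$$k\notin R\ \text{ and }\ \eta_{k-1}(\bar x)=0\quad\text{for infinitely many }k, \tag{$*$}$$

where $\eta_{k-1}$ is the function in the master program. In particular, $G(\bar x)=0$ by Lemma 4.1(b).

Take a large $k$ as in $(*)$, and put $\delta=P_{k-1}(z_k)-P_{k-1}(\bar x)$. The test (3.1) fails, $\eta_k(z_k)=0$, and $\sigma_k=\sigma_{k-1}$. Hence

$$\mu\delta\ \le\ P_k(z_k)-P_k(\bar x)\ \le\ \sigma_k\,c(z_k-\bar x)\ \le\ \delta\ \le\ 0. \tag{4.7}$$

As $\mu<1$, this forces $\delta=0$. So $\bar x$ solves the master program, and $z_k=\bar x$ by (T). Thus $\bar x$ is an accumulation point of $\{z_k\}$, and it is optimal by Lemma 4.2. ∎

## 5. TIES IN THE MASTER PROGRAM

Part (ii) is false if ties may be broken arbitrarily. Let $x=(s,v)\in X=[0,1]\times[0,2]$, $cx=s$ and $b=\frac14$. Let $\omega=\pm1$ with equal probabilities, and let

$$Q(x,\omega)=\min\{y_1:y_1-y_2=\omega-v,\ y\ge0\}=(\omega-v)^+ .$$

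Then $\Pi=[0,1]$ and $\bar Q(x)=\frac12(1-v)^+$, so all the assumptions hold. Step 0 permits $x_0=(0,0)$, which is infeasible.

With probability $\frac12$ we have $\omega_1=-1$, and then $V_1=\{0\}$. As long as $V_k=\{0\}$, every cut is zero and $P_k(x)=\sigma_0s$, so the master program may return the vertex $(0,2)$. At that point the only optimal dual solution is $\pi=0$, whatever the observation. The situation therefore repeats forever.

The penalty parameter is never reduced, and (3.1) always reads $0<0$. Case C2 holds, yet the incumbent is infeasible. Lemma 4.1 of [1] also fails in this run, because the subproblem is never again solved at the incumbent.

Only feasibility can be lost in this way. Without (T), inequality (4.7) still gives $c\bar x=cz_k$ along a subsequence on which $G(z_k)\to0$. Hence $c\bar x=u^*$ by Lemma 4.2.

This gives an alternative to (T): solve the subproblem at $x_{k-1}$ as well as at $z_k$ in every iteration, as is done in other versions of SD (for example, Algorithm 1 of [5]). The proof of Lemma 4.1(c) then applies to the incumbents and yields $\bar Q(\bar x)=H(\bar x)\le b$. For that variant, part (ii) holds under any tie-breaking rule.

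## 6. CONCLUSIONS AND EXTENSIONS

The convergence theorem of [1] follows from a count of dual vertices, a comparison with strictly feasible points, and the incumbent test. Case C1 needs no convention on ties, while case C2 needs one such as (T). Any dropping rule that keeps the newest cut and the incumbent cut is admissible.

Lemma 4.3 is needed only because the factors $k/(k+1)$ tend to 1. With a fixed reduction factor in $(0,1)$, either $\bar\sigma=0$ or $R$ is finite, and the theorem follows from Lemmas 4.1 and 4.2 alone. The case in which $N$ is finite and $\bar\sigma=0$, left open in [1], is not addressed here.

## APPENDIX. UPDATING THE PENALTY BEFORE REEVALUATION

Section 3 follows the description in Section 2 of [1], where the penalty update and the incumbent test use the same function $\eta_k$. The listing in Section 3 of [1] instead updates the penalty just before the incumbent cut is reevaluated. Theorem 4.1 holds for this order too.

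Inequality (4.2) and Lemma 4.1 are valid both before and after reevaluation. For large $k$, (4.2) also shows that reevaluation leaves $\eta_k(z_k)$ unchanged. Thus only $(*)$ needs a new justification.

Put $D_k=k(H_k(\bar x)-b)$. If $(*)$ fails, then (4.2) gives $D_{k-1}>0$ for all large $k\notin R$. Some observation then satisfies $h(\bar x,\omega_t)>b$. It lies in a ball $B$, with rational center and radius, on which $h(\bar x,\cdot)\ge b+\varepsilon$ for some $\varepsilon>0$. Let

$$C=2\sup\{|\pi(\omega-T\bar x)|:\pi\in V,\ \omega\in B\},$$

and choose an integer $m\ge\tau$ with $m\varepsilon>\tau C$.

With probability 1, every rational ball that contains an observation has positive measure. By the strong law applied to disjoint blocks, runs of any fixed length in any such ball then occur with positive frequency. Since $R$ has density zero, there are arbitrarily large $k$ such that $\omega_k,\dots,\omega_n\in B$, where $n=k+m-1$, and neither $k$ nor $n$ lies in $R$.

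For these $k$ we have $D_n\ge D_{k-1}+m\varepsilon>m\varepsilon$. At the penalty update of iteration $n$, the incumbent cut $\ell$ agrees with $H_n$ at $\bar x$ except in the last $\tau$ terms, whose observations lie in $B$. Hence

$$n(\ell(\bar x)-b)\ge D_n-\tau C>0 .$$

This puts $n$ in $R$, a contradiction. ∎

## REFERENCES

1. D. Yakowitz, An exact penalty algorithm for recourse-constrained stochastic linear programs, *Appl. Math. Comput.* 49:39–62 (1992).
2. J. L. Higle and S. Sen, Stochastic decomposition: An algorithm for two-stage linear programs with recourse, *Math. Oper. Res.* 16:650–669 (1991).
3. D. S. Yakowitz, A regularized stochastic decomposition algorithm for two-stage stochastic linear programs, *Comput. Optim. Appl.* 3:59–81 (1994).
4. J. L. Higle and S. Sen, Finite master programs in regularized stochastic decomposition, *Math. Programming* 67:143–168 (1994).
5. B. Rabecq, A. Sun, F. Zhao, T. Zheng, X. Wang, and Y. Zhang, Stochastic optimization for resource adequacy in capacity markets with storage and renewables, arXiv:2603.02404 (2026).
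6. D. P. Bertsekas, Necessary and sufficient conditions for a penalty method to be exact, *Math. Programming* 9:87–99 (1975).
7. R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
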